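\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{A Short Proof of Linear Convergence for Low-Precision Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The HALP algorithm of De Sa et al.\ minimizes a strongly convex finite sum at a linear rate while storing its inner iterates in a fixed number of bits.
Its existing analysis bounds sampling noise and rounding noise separately by objective gaps, and then balances the resulting terms.
We give a proof that needs neither bound.
The idea is to measure distance to a point slightly displaced from the optimum.
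With this reference point, one convexity inequality cancels both kinds of noise.
The proof is self-contained and recovers the original theorem with its exact constants.
It also shows that the epoch length need not grow as the number of bits approaches the theorem's threshold.
\end{abstract}

\section{Introduction}

Fitting a model to $N$ training examples usually means solving the finite-sum problem
\begin{equation}\label{eq:problem}
  \min_{w \in \R^d} \; f(w) = \frac{1}{N} \sum_{i=1}^N f_i(w).
\end{equation}
Low-precision arithmetic makes the steps of a solver cheaper, but iterates on a fixed grid cannot in general approach the solution.
De Sa et al.~\cite{halp} overcame this with HALP, which runs the stochastic variance-reduced gradient method (SVRG)~\cite{svrg} on a grid that is re-centered and re-scaled in every epoch.
Their main theorem~\cite[Theorem 2]{halp} says that a fixed number of bits is enough to shrink the expected objective gap by a prescribed factor $\gamma$ per epoch.

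Their proof tracks the distance to the optimum $w^*$.
Each step adds two errors to the squared distance, one from sampling and one from rounding, and most of the work goes into converting these errors into objective gaps.
We show that \emph{this work disappears if distance is measured to a different point}, which lies between $w^*$ and a gradient step from the start of the epoch.
The algorithm is unchanged, because this point occurs only in the analysis.
\begin{itemize}
  \item Section~\ref{sec:warmup} finds the reference point by expanding a square.
  \item Section~\ref{sec:halp} states the resulting guarantee for HALP. It contains the original theorem and permits shorter epochs (Table~\ref{tab:summary}).
  \item Section~\ref{sec:eval} lists the steps of the known argument that are no longer needed.
\end{itemize}
Complete proofs are in Appendix~\ref{sec:proofs}.

\begin{table}[t]
\caption{Sufficient conditions for HALP to contract by a factor $\gamma$ per epoch with $b$ bits. Here $\kappa$ is the condition number and $M = 2^{b-1}-1$.}
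\label{tab:summary}
\begin{center}\small
\begin{tabular}{lccc}
\toprule
Analysis & Step size & Precision & Epoch length at least \\
\midrule
De Sa et al.~\cite{halp} & $\dfrac{\gamma}{4L(1+\gamma)}$ & $M^2 > \dfrac{2\kappa^2 d(1+\gamma)}{\gamma^2}$ & $\dfrac{8\kappa(1+\gamma)}{\gamma^2 - 2\kappa^2 d(1+\gamma)/M^2}$ \\[3ex]
\textbf{Theorem~\ref{thm:main}}, same step & $\dfrac{\gamma}{4L(1+\gamma)}$ & $M^2 \ge \dfrac{2\kappa^2 d(1+\gamma)}{\gamma^2}$ & $\dfrac{8\kappa(1+\gamma)}{\gamma^2}$ \\[3ex]
\textbf{Theorem~\ref{thm:main}}, largest step & $\dfrac{\gamma}{2L}$ & $M^2 \ge \dfrac{\kappa^2 d}{\gamma^2}$ & $\dfrac{4\kappa}{\gamma^2}$ \\[1.5ex]
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Related work}

The only earlier proof of the HALP theorem that we know is the original one~\cite{halp}, which adds a rounding estimate to the SVRG analysis of Johnson and Zhang~\cite{svrg}.
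Compact accounts of that analysis are given by Bubeck~\cite[Section 6.3]{bubeck} and, recently, Lodhi~\cite{lodhi}.
They rest on a second-moment bound obtained by splitting the gradient estimator at the optimum, as does the refinement of Sebbouh et al.~\cite{sebbouh}.
Hu, Wright and Lessard~\cite{hu} instead derive SVRG guarantees from semidefinite programs.
We keep the rounding estimate of~\cite{halp}, which we reprove, and the telescoping sum of~\cite{svrg}.

The ideas closest to ours come from accelerated methods.
Allen-Zhu~\cite[Lemma 2.4]{katyusha} compares component gradients at the iterate and the snapshot directly, using the classical co-coercivity inequality~\cite[Theorem 2.1.5]{nesterov}.
He cancels the resulting linear term by adding a momentum step to the algorithm.
Zhou, Tian, So and Cheng~\cite[Algorithm 3 and Proposition 4.1]{zhou} direct this momentum toward a gradient step from the snapshot, and thereby gain a spare multiple of the squared snapshot gradient.
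Our Lemma~\ref{lem:key} is a convex combination of the inequality behind these results and ordinary convexity.
Reference points that mix the optimum with iterates are also known, notably from the last-iterate analysis of subgradient methods by Zamani and Glineur~\cite{zamani}.
Our contribution is the observation that moving the reference point achieves the cancellation without any momentum, and that the spare term pays for HALP's rounding.

\section{Warmup: Shifting the reference point in SVRG}
\label{sec:warmup}

The idea is easiest to see without rounding.
We first fix the assumptions, and then examine a single SVRG step.

\textbf{Assumptions.}
As in~\cite{svrg}, each $f_i$ is convex with an $L$-Lipschitz gradient, and $f$ is $\mu$-strongly convex with minimizer $w^*$.
We write $\kappa = L/\mu$.
Besides convexity, we use only the following textbook forms of these assumptions: for all $w, e \in \R^d$,
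\begin{gather}
  f_i(w+e) \le f_i(w) + \nabla f_i(w)^T e + \tfrac{L}{2}\norm{e}^2, \label{eq:smooth} \\
  \mu\norm{w-w^*} \le \norm{\nabla f(w)} \le L\norm{w-w^*},
  \qquad
  \tfrac{\mu}{2}\norm{w-w^*}^2 \le f(w)-f(w^*). \label{eq:strong}
\end{gather}

\textbf{One step.}
An epoch begins by computing the full gradient $g$ at a point called the snapshot.
When studying one epoch, we translate so that the snapshot is the origin, and subtract a constant so that $f(w^*)=0$.
SVRG then moves from $z$ to $z-\alpha v$, where $i$ is uniform on $\{1,\dots,N\}$ and
\begin{equation}\label{eq:v}
  g = \nabla f(0), \qquad v = \nabla f_i(z) - \nabla f_i(0) + g.
\end{equation}
Since $\E v = \nabla f(z)$, every fixed reference point $c$ satisfies
\begin{equation}\label{eq:step}
  \E\norm{z-\alpha v-c}^2 = \norm{z-c}^2 - 2\alpha \nabla f(z)^T(z-c) + \alpha^2\,\E\norm{v}^2.
\end{equation}

\textbf{Reference point.}
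The classical argument takes $c=w^*$ and looks for a bound on $\E\norm{v}^2$.
But the vector that smoothness controls directly is the gradient difference $v-g$, for which
\begin{equation}\label{eq:square}
  \E\norm{v-g}^2 = \E\norm{v}^2 + \norm{g}^2 - 2\nabla f(z)^T g.
\end{equation}
The cross term pairs $\nabla f(z)$ with a vector that is constant during the epoch.
Moving $c$ changes the middle term of \eqref{eq:step} in just this way, so the cross term can be absorbed without being estimated.
For a weight $\theta \in [0,1]$, we take
\begin{equation}\label{eq:c}
  c = (1-\theta)\,w^* - \theta\, g/L.
\end{equation}
The two remaining terms of \eqref{eq:square} both work in our favor.
The first pays for sampling.
The second is not needed for SVRG, and in HALP it will pay for rounding.

\section{HALP: One inequality for both kinds of noise}
\label{sec:halp}

We now recall the quantizer and the algorithm of~\cite{halp}, and then state the guarantee.

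\textbf{Quantization.}
Fix $b \ge 2$ bits and let $M = 2^{b-1}-1$.
The grid of scale $\delta$ is $\delta\cdot\{-M-1,\dots,M\}$.
The quantizer $Q_\delta$ clips each coordinate to $[-\delta(M+1),\delta M]$.
It then rounds the clipped value at random to an adjacent grid point, preserving its mean.
For $\delta=0$ the grid is $\{0\}$ and $Q_0=0$.

\textbf{Algorithm.}
HALP stores the offset from the snapshot on a grid whose scale is proportional to the norm of the full gradient.
Algorithm~\ref{alg:halp} gives the version covered by the original theorem, called option II in~\cite{halp}.
Every random choice uses fresh randomness.

\begin{algorithm}[t]
\caption{HALP with option II (De Sa et al.~\cite{halp})}
\label{alg:halp}
\begin{algorithmic}\small
  \STATE \textbf{input:} starting point $\tilde w_1$, step size $\alpha$, integers $K$, $T$ and $M=2^{b-1}-1$
  \FOR{$k=1,\dots,K$}
    \STATE $g \leftarrow \nabla f(\tilde w_k)$, \quad $\delta \leftarrow \norm{g}/(\mu M)$, \quad $z_0 \leftarrow 0$
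    \FOR{$t=0,\dots,T-1$}
      \STATE draw a uniform index $i \in \{1,\dots,N\}$
      \STATE $z_{t+1} \leftarrow Q_\delta\big(z_t - \alpha\,(\nabla f_i(\tilde w_k+z_t) - \nabla f_i(\tilde w_k) + g)\big)$
    \ENDFOR
    \STATE $\tilde w_{k+1} \leftarrow \tilde w_k + z_\tau$ for a uniform $\tau \in \{0,\dots,T-1\}$
  \ENDFOR
  \STATE \textbf{output:} $\tilde w_{K+1}$
\end{algorithmic}
\end{algorithm}

\textbf{Theory.}
The argument asks for three things: a step size small enough for the sampling noise, a grid fine enough for the rounding noise, and an epoch long enough to cover the initial distance.

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:warmup}, let $0<\gamma<1$ and suppose that
\begin{equation}\label{eq:conditions}
  0 < \alpha \le \frac{\gamma}{2L}, \qquad
  M^2 \ge \frac{\kappa d}{2\alpha\mu\gamma}, \qquad
  T \ge \frac{2}{\alpha\mu\gamma}.
\end{equation}
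Then the output of Algorithm~\ref{alg:halp} satisfies
\begin{equation}\label{eq:rate}
  \E\big[f(\tilde w_{K+1}) - f(w^*)\big] \le \gamma^K \big(f(\tilde w_1) - f(w^*)\big).
\end{equation}
\end{theorem}

Substituting the step size of De Sa et al.\ gives their theorem.

\begin{corollary}[{\cite[Theorem 2]{halp}}]\label{cor:halp}
Under the same assumptions, \eqref{eq:rate} holds whenever $0<\gamma<1$ and
\[
  b > 1+\log_2\Bigg(1+\sqrt{\frac{2\kappa^2 d(1+\gamma)}{\gamma^2}}\Bigg), \quad
  \alpha = \frac{\gamma}{4L(1+\gamma)}, \quad
  T \ge \frac{8\kappa(1+\gamma)}{\gamma^2 - 2\kappa^2 d(1+\gamma)M^{-2}}.
\]
\end{corollary}

The epoch length in Corollary~\ref{cor:halp} tends to infinity as the condition on $b$ approaches equality.
Theorem~\ref{thm:main} shows that this growth is unnecessary: $T \ge 8\kappa(1+\gamma)/\gamma^2$ suffices for every admissible $b$.

\textbf{Convexity of the components.}
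De Sa et al.\ state that their assumptions are those of~\cite{svrg}, but they display only the Lipschitz and strong convexity conditions.
Convexity of the $f_i$ enters the proof of their Lemma 2, where a stationary point is taken to be a minimizer.
Making it explicit does not weaken their theorem, which is false if this assumption is dropped.

\begin{proposition}\label{prop:convex}
For every $0<\gamma<1$, there is a problem \eqref{eq:problem} with $f$ strongly convex, all $\nabla f_i$ $L$-Lipschitz, and one nonconvex component, on which HALP with $\alpha=\gamma/(4L(1+\gamma))$, $\tilde w_1=0$ and $K=1$ violates \eqref{eq:rate} for all $b \ge 2$ and $T \ge 1$.
\end{proposition}

\section{Evaluation: Comparing the proofs}
\label{sec:eval}

Much of the algebra in~\cite{halp} can be shortened by editing.
We therefore compare against a compact SVRG proof such as~\cite{lodhi}, with the rounding estimate added.
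That proof still has to do the following.
\begin{enumerate}
  \item Prove that $\E\norm{\nabla f_i(w)-\nabla f_i(w^*)}^2 \le 2L(f(w)-f(w^*))$.
  \item Insert $\nabla f_i(w^*)$ into $v$ and split it using $\norm{x+y}^2 \le 2\norm{x}^2+2\norm{y}^2$.
  \item Recognize one piece as a variance and bound it by a second moment.
  \item Apply step 1 three times: to each piece, and to the grid scale.
  \item Absorb the iterate's objective gap into the descent term. This introduces a factor $1/(1-2L\alpha)$ and leaves one condition coupling $\alpha$, $T$ and $b$.
\end{enumerate}

In our proof, step 1 is replaced by Lemma~\ref{lem:key}, which has a proof of similar length and is applied once.
Steps 2--5 are gone.
The only additions are the identity \eqref{eq:square} and a triangle inequality showing $\norm{c} \le \norm{w^*}$.
The gradients $\nabla f_i(w^*)$ never appear, each condition in \eqref{eq:conditions} bounds one term, and the contraction factor comes out as $\gamma/2+\gamma/2$.

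\section{Conclusion}

The linear convergence of HALP follows from one convexity inequality, the usual rounding estimate, and a telescoping sum, provided distance is measured to a shifted reference point.
The argument also explains why the grid should scale with $\norm{g}$: every SVRG step has a multiple of $\norm{g}^2$ to spare, and HALP spends it on rounding.

\appendix

\section{Proofs}
\label{sec:proofs}

We need two short lemmas.
The first is the rounding estimate of~\cite[Lemma 1]{halp}, stated for a general reference point.

\begin{lemma}\label{lem:round}
If $\norm{c} \le \delta M$, then $\E\norm{Q_\delta(u)-c}^2 \le \norm{u-c}^2 + d\delta^2/4$ for every $u \in \R^d$.
\end{lemma}
\begin{proof}
Every coordinate of $c$ lies in the clipping interval, so clipping does not increase the distance to $c$.
Rounding then adds to each coordinate an error of mean zero and variance $q(1-q)\delta^2 \le \delta^2/4$, where $q$ is the probability of rounding up.
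\end{proof}

The second is the inequality that cancels both kinds of noise.

\begin{lemma}\label{lem:key}
Let $f(w^*)=0$, $\theta \in [0,1]$ and $z \in \R^d$, and define $g$, $v$ and $c$ by \eqref{eq:v} and \eqref{eq:c}. Then
\[
  f(z) - \theta f(0) \le \nabla f(z)^T(z-c) - \frac{\theta}{2L}\big(\E\norm{v}^2 + \norm{g}^2\big).
\]
\end{lemma}
\begin{proof}
Put $e=(v-g)/L$ and $p=(1-\theta)w^*+\theta e$.
By convexity of $f_i$, and by \eqref{eq:smooth} applied to $f_i(e)$,
\[
  f_i(z) + \nabla f_i(z)^T(p-z)
  \le f_i(p)
  \le (1-\theta)f_i(w^*) + \theta\Big(f_i(0) + \nabla f_i(0)^T e + \tfrac{L}{2}\norm{e}^2\Big).
\]
Collect the terms containing $e$ on the left.
Since $\nabla f_i(z)-\nabla f_i(0)=Le$, they total $\frac{\theta L}{2}\norm{e}^2$.
Averaging over $i$ gives
\[
  f(z) + \nabla f(z)^T\big((1-\theta)w^*-z\big) + \frac{\theta}{2L}\,\E\norm{v-g}^2 \le \theta f(0).
\]
Now expand the square as in \eqref{eq:square}.
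The cross term $-\theta\,\nabla f(z)^T g/L$ turns $(1-\theta)w^*$ into $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the history before epoch $k$, and normalize so that $\tilde w_k=0$ and $f(w^*)=0$.
Take $\theta=\gamma/2$ and $c=(1-\theta)w^*-\theta g/L$.
By \eqref{eq:strong},
\[
  \norm{c} \le (1-\theta)\norm{w^*} + \theta\norm{g}/L \le \norm{w^*} \le \norm{g}/\mu = \delta M,
\]
so Lemma~\ref{lem:round} applies.
The first two conditions in \eqref{eq:conditions} give
\[
  \alpha^2 \le \frac{\alpha\theta}{L}
  \qquad\text{and}\qquad
  \frac{d\delta^2}{4} = \frac{d\norm{g}^2}{4\mu^2M^2} \le \frac{\alpha\theta}{L}\norm{g}^2.
\]
Given $z_t=z$, we use Lemma~\ref{lem:round} with \eqref{eq:step}, and then Lemma~\ref{lem:key}, to get
\begin{align*}
  \E\norm{z_{t+1}-c}^2
  &\le \norm{z-c}^2 - 2\alpha\nabla f(z)^T(z-c) + \frac{\alpha\theta}{L}\big(\E\norm{v}^2+\norm{g}^2\big) \\
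  &\le \norm{z-c}^2 - 2\alpha\big(f(z)-\theta f(0)\big).
\end{align*}
Take expectations and sum over $t=0,\dots,T-1$.
Since $z_0=0$ and $\norm{c}^2 \le \norm{w^*}^2 \le 2f(0)/\mu$,
\[
  \E f(\tilde w_{k+1})
  = \frac{1}{T}\sum_{t=0}^{T-1}\E f(z_t)
  \le \theta f(0) + \frac{\norm{c}^2}{2\alpha T}
  \le \Big(\frac{\gamma}{2} + \frac{1}{\alpha\mu T}\Big) f(0)
  \le \gamma f(\tilde w_k).
\]
Iterating over the $K$ epochs proves \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:halp}]
This step size is at most $\gamma/(2L)$.
With it, the other two conditions in \eqref{eq:conditions} read $M^2 \ge 2\kappa^2 d(1+\gamma)/\gamma^2$ and $T \ge 8\kappa(1+\gamma)/\gamma^2$.
The hypothesis on $b$ is the strict form of the first.
It also places the denominator in the hypothesis on $T$ in $(0,\gamma^2)$, which gives the second.
\end{proof}

This completes the proof of the HALP theorem.
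The remaining argument serves only to justify our reading of its assumptions.

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
Take $d=1$, $N=2$, $L>2$ and $f_{1,2}(w)=\frac12(w-1)^2 \pm \frac{L-1}{2}w^2$.
The components have second derivatives $L$ and $2-L$, and $f(w)=\frac12(w-1)^2$ has $\mu=1$.
From $\tilde w_1=0$ we get $g=-1$, so the largest grid point is $1$.

Let $s=\alpha L=\gamma/(4(1+\gamma))$.
If $z_t \in [0,1]$, the value $u$ passed to the quantizer satisfies $0 \le u \le (1\mp s)z_t+\alpha$, with each sign having probability $1/2$.
Hence $z_{t+1} \in [0,1]$, and its mean given $u$ is at most $u$.
By Jensen's inequality and subadditivity of the square root,
\[
  \E\sqrt{z_{t+1}} \le r\,\E\sqrt{z_t} + \sqrt{\alpha},
  \qquad
  r = \tfrac12\big(\sqrt{1-s}+\sqrt{1+s}\big) < 1.
\]
As $z_0=0$, this yields $\E z_t \le \E\sqrt{z_t} \le \sqrt{\alpha}/(1-r)$ for every $t$.
Since $f(z) \ge (1-2z)f(0)$, we obtain
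\[
  \E f(\tilde w_2) \ge \Big(1-\frac{2\sqrt{\alpha}}{1-r}\Big) f(\tilde w_1)
\]
for all $b$ and $T$.
The number $r$ depends only on $\gamma$, while $\alpha=s/L$.
For large $L$ the factor on the right therefore exceeds $\gamma$.
\end{proof}

\end{document}
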